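# Minimax prediction in high-dimensional elliptical copula regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prediction is considered in a regression model where unknown increasing transformations of $p$ covariates and $q$ responses are jointly elliptical. The coefficients of this model can be estimated at a rate that does not involve the generator of the copula. It is shown that the conditional median of a response cannot. Risk is measured by the probability that a new response falls between the forecast and this median.

For every normal scale mixture, every dimension and every fixed correlation matrix under which the response depends linearly on some covariate, the minimax risk based on $n$ observations is at least of order $\kappa_n=\sum_j\min(\nu_j,\sqrt{\nu_j/n})$. Here $\nu_j$ is the probability that the logarithm of the mixing variable lies in $[j,j+1)$. The bound holds even if the copula is known.

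When $\ln p\le n\le p$, the minimax rate for each such mixture is shown to be $\kappa_n$ plus the estimation rate of the coefficients. This result assumes sparse coefficients with bounded $\ell_1$ norm, a well-conditioned design, and a noise level bounded away from zero. The rate is attained by a rank-based predictor that does not know the generator. An example is given in which it equals $n^{-1/4}$, while the usual plug-in predictor is inconsistent even when supplied with the true copula.

**MSC 2020 subject classifications:** Primary 62C20, 62H05; secondary 62G08, 62J07.

**Keywords and phrases:** Conditional median, elliptical copula, Kendall's tau, minimax lower bound, normal scale mixture, prediction, ranks, sparsity.

## 1. Introduction

Suppose that $p$ covariates $\mathbf X$ and $q$ responses $\mathbf Y$ have been recorded on $n$ independent subjects, and that the responses of one more subject are to be forecast from its covariates. In the model of Zhao and Genest [15], unknown increasing maps $f$ and $g$, acting coordinate by coordinate, turn $(\mathbf X,\mathbf Y)$ into an elliptical vector for which

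$$g(\mathbf Y)^\top=f(\mathbf X)^\top\mathbf B^*+\boldsymbol\varepsilon^\top. \tag{1.1}$$

These authors estimate $\mathbf B^*$ through Kendall's tau, and their error bounds are the same for all transformations and all generators of the copula. In their Appendix E, they relate this task to prediction. The conditional median of $\mathbf Y$ is $g^{-1}\{\mathbf B^{*\top}f(\mathbf X)\}$, and they suggest estimating $f$ and $g$ by composing the empirical margins with the quantile function of the latent margin. This quantile function depends on the generator, and no risk bound is given for the resulting forecast.

The present paper determines how far the generator-free guarantees of [15] extend to prediction. The risk of a forecast is taken to be the probability that the new response falls between the forecast and the true conditional median. It turns out to be governed by the way in which the latent vector spreads over orders of magnitude. For a positive random variable $V$, set

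$$\kappa_n(V)=\sum_{j\in\mathbb Z}\min\big\{\nu_j(V),\sqrt{\nu_j(V)/n}\big\},\qquad \nu_j(V)=\Pr(e^j\le V<e^{j+1}). \tag{1.2}$$

Our main result, Theorem 5.1, concerns a normal scale mixture with arbitrary mixing variable $\rho$. Suppose that the coefficient vector is $s$-sparse and bounded in $\ell_1$, that the design is well conditioned, and that the noise level is bounded below. If $\ln p\le n\le p$, the minimax risk is then of exact order

$$\sqrt{s_*\ln(p)/n}+\kappa_n(\rho),\qquad s_*=\min\big\{s,\sqrt{n/\ln p}\big\}. \tag{1.3}$$

The first term is the cost of estimating the coefficients. The second is the cost of the unknown margins, and it can lie anywhere between $n^{-1/2}$ and $1$. It is negligible for the Gaussian and Student copulas. However, it is a lower bound in every dimension, even when the copula is known (Theorem 3.1). Hence no predictor is consistent uniformly over generators, although the estimators of [15] are.

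The rate (1.3) is attained without knowledge of the generator. The predictor compares the radii of different subjects by counting how often one subject lies between two others. It then estimates the transformations only from those subjects whose radius is close to that of the new one. The plug-in predictor, which pools all subjects, can be inconsistent when (1.3) is of order $n^{-1/4}$ (Proposition 3.2).

The closest earlier results on prediction concern the Gaussian copula. Cai and Zhang [2] bound the error of the plug-in predictor at covariate values away from the tails, and Fan et al. [8] treat conditional quantiles. Recent work of T. Zhao [14] sharpens the normal-score theory of [15], again in the Gaussian case. Noh et al. [12] study regression under parametric copulas in fixed dimension. For an unknown elliptical generator, Derumigny and Fermanian [5] give identifiability conditions and propose estimators. We are not aware of an earlier minimax bound for prediction that depends on the generator.

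Several ingredients are borrowed. The sum (1.2) is the order of the expected total variation error of a discrete empirical distribution [1]. Slow rates obtained by spreading mass over many cells go back to Devroye [6], and our lower bounds use the methods of Assouad and Fano [13]. It is known that the copula carries information about the margins [4], and that the radii of directly observed elliptical vectors can be estimated in high dimension [7]. Here the radii have to be extracted from ranks.

### 1.1. Plan of the paper

The model and the risk are defined in Section 2. Lower bounds are stated in Section 3, and the predictor is constructed in Section 4. These results are combined in Section 5, which also contains examples. Section 6 contains the proofs and Section 7 lists what remains open. Three auxiliary lemmas are placed in the Appendix.

### 1.2. Notations and conventions

We write $[a]=\{1,\ldots,a\}$. The symbols $\|\cdot\|_{\ell_r}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{L^r}$ denote element-wise, operator and moment norms. The vector $\mathbf e_k$ is the $k$th coordinate vector, and $\Phi$ is the standard normal distribution function. A number $M\ge2$ is fixed throughout. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $M$ and may change from line to line. Constants with a subscript keep their value.

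## 2. Model setup and prediction risk

Let $d=p+q$, $\mathbf Z=(\mathbf X^\top,\mathbf Y^\top)^\top$ and $f_{p+\ell}=g_\ell$. Assume that $f_1,\ldots,f_d$ are increasing bijections of $\mathbb R$ such that

$$(f_1(Z_1),\ldots,f_d(Z_d))^\top=R\,\mathbf S,\qquad \mathbf S=\mathbf A\mathbf U. \tag{2.1}$$

Here $\mathbf U$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, the radius $R>0$ is independent of $\mathbf U$, and $\boldsymbol\Sigma=\mathbf A\mathbf A^\top$ is a nonsingular correlation matrix. Then (1.1) holds with $\mathbf B^*=\boldsymbol\Sigma_{\mathbf{XX}}^{-1}\boldsymbol\Sigma_{\mathbf{XY}}$. All coordinates of $\mathbf S$ have the same known distribution function, denoted $\Phi_d$.

We identify the generator with the law of $R$, on which no moment condition is imposed. The normalization of [15] corresponds to $\mathrm E(R^2)=1$. The latent vector is a *normal scale mixture* if it can be written as $\rho\,\mathbf G$, where $\mathbf G\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\rho>0$ is independent of $\mathbf G$. By Schoenberg's theorem, these are the elliptical families that exist in every dimension [9].

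Let $\mathbf Z_0,\ldots,\mathbf Z_n$ be independent copies of $\mathbf Z$, and fix a response $\ell\in[q]$. Write $\boldsymbol\beta$ for the $\ell$th column of $\mathbf B^*$ and set

$$\sigma^2=1-\boldsymbol\beta^\top\boldsymbol\Sigma_{\mathbf{XX}}\boldsymbol\beta,\qquad m=g_\ell^{-1}\{\boldsymbol\beta^\top f(\mathbf X_0)\}.$$

A predictor $\widehat m$ is a function of $\mathbf X_0$ and $\mathcal D=(\mathbf Z_1,\ldots,\mathbf Z_n)$, possibly randomized, with values in $[-\infty,\infty]$. Its risk is

$$\mathcal R(\widehat m)=\Pr\{\mathbf 1(Y_{0\ell}\le\widehat m)\ne\mathbf 1(Y_{0\ell}\le m)\}. \tag{2.2}$$

This risk is unaffected by increasing transformations of the response. The error is conditionally symmetric, so for a nonrandomized predictor it is also the mean absolute error in conditional coverage:

$$\mathcal R(\widehat m)=\mathrm E\,|\Pr(Y_{0\ell}\le\widehat m\mid\mathbf X_0,\mathcal D)-1/2|.$$

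If $f$ and $g$ were known, the generator would be irrelevant. Indeed, by rotation invariance, the predictor $g_\ell^{-1}\{\mathbf b^\top f(\mathbf X_0)\}$ has risk

$$\pi^{-1}\arctan\big\{\|\boldsymbol\Sigma_{\mathbf{XX}}^{1/2}(\mathbf b-\boldsymbol\beta)\|_{\ell_2}/\sigma\big\}$$

for every law of $R$.

## 3. Lower bounds

### 3.1. Arbitrary predictors

The first result applies when only one transformation is unknown. Let $\mathcal F$ be the set of infinitely differentiable functions on $\mathbb R$ whose derivative lies in $[1/2,3/2]$.

**Theorem 3.1.** *Let $n,p,q\ge1$, and suppose that the latent vector is a normal scale mixture. Fix $k\in[p]$ such that $(\boldsymbol\Sigma^{-1})_{kk}\le M$. Let predictors depend on $\boldsymbol\Sigma$, on the law of $\rho$, and on every transformation other than $f_k$. Then*

$$\inf_{\widehat m}\sup_{f_k\in\mathcal F}\mathcal R(\widehat m)\ge c\,|\beta_k|\,\kappa_n(\rho). \tag{3.1}$$

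*If in addition $(\boldsymbol\Sigma_{\mathbf{XX}}\boldsymbol\beta)_k^2\le(1-1/M)(1-\sigma^2)$, and if $\mu=g_\ell^{-1}(0)$ denotes the marginal median of $Y_\ell$, then*

$$\inf_{\widehat m}\sup_{f_k\in\mathcal F}\Pr\{\mathbf 1(\widehat m\le\mu)\ne\mathbf 1(m\le\mu)\}\ge c\,|\beta_k|\,\kappa_n(\rho). \tag{3.2}$$

The additional condition holds, for instance, if $\boldsymbol\Sigma_{\mathbf{XX}}=\mathbf I$ and $\boldsymbol\beta=(\mathbf e_1-\mathbf e_2)/2$. Inequality (3.2) shows that the obstruction is not peculiar to the risk (2.2). It arises even if one only asks whether the best forecast is above or below the marginal median.

### 3.2. The plug-in predictor

Let $F$ be the common distribution function of the latent coordinates, and define

$$F^*_{n,k}(z)=\frac1{n+1}\sum_{i\in[n]}\mathbf 1(Z_{ik}\le z),\qquad \widetilde f_k=F^{-1}\circ F^*_{n,k}.$$

When it is given the true generator and the true coefficients, predictor (E.1) of [15] becomes

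$$\widetilde m=\inf\Big\{y:\widetilde f_{p+\ell}(y)\ge\sum_{k\in[p]}\beta_k\widetilde f_k(X_{0k})\Big\}.$$

**Proposition 3.2.** *Consider the normal scale mixture in which $\ln\rho$ is uniform on $[-L,0]$, where $L$ is an integer, and let $\boldsymbol\beta=\mathbf e_1/2$. If $n$ and $L$ exceed an absolute constant, then*

$$\mathcal R(\widetilde m)\ge c\min(1,L/\sqrt n),\qquad\text{whereas}\qquad\kappa_n(\rho)=\min\big(1,\sqrt{L/n}\big).$$

Each order of magnitude occupies a fraction $1/L$ of the probability scale, but the empirical margins fluctuate by $n^{-1/2}$. Most of this fluctuation comes from subjects whose radius is much larger than that of the new one. The next section removes these subjects.

## 4. A rank-based predictor

In this section $n\ge2$, the generator is arbitrary and unknown, and

$$\eta=\sqrt{\ln(np)/p}.$$

### 4.1. Comparison of the radii

For $i\in[n]$, let $r_i=R_i/R_0$ and $D_i=(r_i^2-1)/(r_i^2+1)$. Given $j\in[n]\setminus\{i\}$ and $a\in\{0,i,j\}$, define

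$$\widehat\theta_a=\frac\pi p\,\mathrm{card}\{k\in[p]:X_{ak}\text{ is the median of }X_{0k},X_{ik},X_{jk}\}.$$

These three numbers estimate the angles of a triangle whose vertices lie on orthogonal axes, at distances $R_0$, $R_i$ and $R_j$ from the origin. For each $i$, choose the index $j$ that maximizes $\sin\widehat\theta_j$ and set

$$\widehat D_i=\sin(\widehat\theta_0-\widehat\theta_i)/\sin\widehat\theta_j, \tag{4.1}$$

with $\widehat D_i=1$ if the denominator vanishes. Computing all the $\widehat D_i$ takes $O(n^2p)$ operations.

**Proposition 4.1.** *Suppose that $\|\boldsymbol\Sigma_{\mathbf{XX}}\|_{\rm op}\le M$. There exist constants $c_1$ and $C_1$ such that if $\eta\le c_1$, the event*

$$\mathcal E=\Big\{\max_{i\in[n]}|\widehat D_i-D_i|\le C_1\eta\Big\}$$

*has probability at least $1-2/p-2/n$.*

### 4.2. Local estimation of the transformations

Let $h=1/50$ and $\widehat w_i=(1-|\widehat D_i|/h)_+$. When $|\widehat D_i|<1$, let $\widehat r_i=\{(1+\widehat D_i)/(1-\widehat D_i)\}^{1/2}$. With sums taken over the indices of positive weight, define for $k\in[d]$

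$$\widehat F_k(z)=\frac{1+\sum_i\widehat w_i\mathbf 1(Z_{ik}<z)}{2+\sum_i\widehat w_i},\qquad \widehat H(t)=\frac{\sum_i\widehat w_i\,\Phi_d(t/\widehat r_i)}{\sum_i\widehat w_i},\qquad \widehat f_k=\widehat H^{-1}\circ\widehat F_k.$$

The function $\widehat f_k$ estimates $f_k/R_0$. The unknown factor is common to all coordinates and therefore cancels in the forecast. Given an estimate $\widehat{\boldsymbol\beta}$ of $\boldsymbol\beta$, set

$$\widehat m=\sup\Big\{y:\widehat f_{p+\ell}(y)\le\sum_{k\in[p]}\widehat\beta_k\widehat f_k(X_{0k})\Big\}. \tag{4.2}$$

If all weights vanish, set $\widehat m=0$. An infinite forecast can be replaced by the corresponding extreme observed response, at a cost of at most $2/(n+1)$ in risk.

**Theorem 4.2.** *Suppose that $\|\boldsymbol\Sigma_{\mathbf{XX}}\|_{\rm op}\le M$ and $\sigma^2\ge1/M$. Let $\widehat{\boldsymbol\beta}$ be independent of $\mathbf Z_0,\ldots,\mathbf Z_n$. Then, for every law of $R$ and all transformations, the predictor (4.2) satisfies*

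$$\mathcal R(\widehat m)\le C\,\mathrm E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_{\ell_2}+C\big(1+\mathrm E\|\widehat{\boldsymbol\beta}\|_{\ell_1}\big)\{\kappa_n(R)+\eta\}. \tag{4.3}$$

Other conditional quantiles, and hence prediction intervals, can be obtained in the same way. Given $\alpha\in(0,1)$ and an estimate $\widehat\sigma$ of $\sigma$, define $\widehat m_\alpha$ by adding $\widehat\sigma\,\Phi^{-1}(\alpha)$ to the sum in (4.2).

**Proposition 4.3.** *Under the assumptions of Theorem 4.2, suppose that the latent vector is a normal scale mixture and that $(\widehat{\boldsymbol\beta},\widehat\sigma)$ is independent of $\mathbf Z_0,\ldots,\mathbf Z_n$. Then*

$$\mathrm E\,\big|\Pr(Y_{0\ell}\le\widehat m_\alpha\mid\mathbf X_0,\mathcal D,\widehat{\boldsymbol\beta},\widehat\sigma)-\alpha\big|$$

*is bounded by the right-hand side of (4.3) plus $C\,\mathrm E|\widehat\sigma-\sigma|$, where $C$ now also depends on $\alpha$.*

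## 5. The minimax rate

### 5.1. Main result

Let $\Theta(s,M)$ be the set of all $(\boldsymbol\Sigma,f,g)$ for which the eigenvalues of $\boldsymbol\Sigma_{\mathbf{XX}}$ lie in $[1/M,M]$ and

$$\|\boldsymbol\beta\|_{\ell_0}\le s,\qquad\|\boldsymbol\beta\|_{\ell_1}\le M,\qquad\sigma^2\ge1/M.$$

**Theorem 5.1.** *Let $n\ge4$, $\ln p\le n\le p$, $q\ge1$ and $s\in[p]$, and define $s_*$ as in (1.3). For every normal scale mixture,*

$$c\big\{\sqrt{s_*\ln(p)/n}+\kappa_n(\rho)\big\}\le\inf_{\widehat m}\sup_{\Theta(s,M)}\mathcal R(\widehat m)\le C\big\{\sqrt{s_*\ln(p)/n}+\kappa_n(\rho)\big\}.$$

*The lower bound holds for predictors that know the law of $\rho$. The upper bound is attained by a predictor that knows neither this law nor $s$. For any other elliptical generator, the same predictor satisfies the upper bound with $\kappa_n(R)$ in place of $\kappa_n(\rho)$.*

The predictor in question computes a Dantzig selector from Kendall's tau on one half of the sample, as in Section 3.2 of [15]. It then applies (4.2) to the other half.

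### 5.2. Examples and discussion

One always has $n^{-1/2}\le\kappa_n(\rho)\le1$, and $\sqrt n\,\kappa_n(\rho)$ increases to $\sum_j\sqrt{\nu_j(\rho)}$. Thus the margins cost $O(n^{-1/2})$ if and only if this series converges.

(a) By the Cauchy–Schwarz inequality, the series converges if $\mathrm E|\ln\rho|^a<\infty$ for some $a>1$. This covers the Gaussian, Laplace and Student copulas. For each of them, prediction has the same rate as in the linear model with known transformations.

(b) Suppose that $\rho<1$ and that $\nu_{-j}(\rho)$ is proportional to $j^{-1-a}$ for $j\ge1$, where $0<a<1$. Splitting (1.2) at $j=n^{1/(1+a)}$ shows that $\kappa_n(\rho)\asymp n^{-a/(1+a)}$. Every exponent in $(0,1/2)$ therefore occurs for a fixed generator with finite moments of all orders.

(c) Let $\rho=1$ with probability $1/2$, and otherwise let $\ln\rho$ be uniform on $[-n,0]$. Then $\kappa_n(\rho)\ge1/2$. After rescaling to unit variance, the mixing variable is at most $\sqrt2$. Hence a uniform sub-Gaussian bound on the latent coordinates does not restore uniform consistency.

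(d) In Proposition 3.2, take $L=\lceil\sqrt n\,\rceil$, $p=n$, $s=1$ and $\boldsymbol\Sigma_{\mathbf{XX}}=\mathbf I$. The minimax risk is of order $n^{-1/4}$, while the risk of the plug-in predictor stays bounded away from zero.

Theorem 4.2 also shows what the multivariate refinements of [15] contribute to prediction. Suppose that its assumptions hold for every response, and average (4.3) over $\ell$. The first term is then at most $Cq^{-1/2}\mathrm E\|\widehat{\mathbf B}-\mathbf B^*\|_{\ell_2}$, so any gain from a group penalty or from the precision matrix of the error carries over to that term. No such device can overcome (3.1), because $\boldsymbol\Sigma$ is known there.

## 6. Mathematical arguments

### 6.1. Preliminaries

Write $I_j=[e^j,e^{j+1})$ and $\varphi(x)=\min(x,\sqrt{x/n})$, so that $\kappa_n(V)=\sum_j\varphi\{\nu_j(V)\}$. The function $\varphi$ is nondecreasing and concave, and it vanishes at zero. For $x,x_i\ge0$ and $a\in[0,1]$,

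$$\varphi\Big(\sum_ix_i\Big)\le\sum_i\varphi(x_i),\qquad\varphi(ax)\le\sqrt a\,\varphi(x). \tag{6.1}$$

### 6.2. Proofs for Section 3

Both parts of Theorem 3.1 follow from the next result.

**Proposition 6.1.** *In the setting of Theorem 3.1, let $\mathbf a\in\mathbb R^d$ satisfy $\mathbf a^\top\boldsymbol\Sigma\mathbf a=1$ and $(\boldsymbol\Sigma\mathbf a)_k^2\le1-1/M$. Then every rule $\psi(\mathbf Z_0,\mathcal D)$ with values in $\{0,1\}$ satisfies*

$$\sup_{f_k\in\mathcal F}\Pr\{\psi\ne\mathbf 1(\mathbf a^\top\mathbf G_0\le0)\}\ge c\,|a_k|\,\kappa_n(\rho).$$

*Proof.* We may take all known transformations to be the identity, and we may reveal $\rho_0,\ldots,\rho_n$ to the rule. Write $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ and $\nu_j=\nu_j(\rho)$.

*Step 1: Choice of the scales.* Let $\widetilde\nu_j=\sum_i\nu_ie^{-|i-j|}$, and call $j$ good if $\widetilde\nu_j\le100\,\nu_j$. By (6.1),

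$$\sum_{j\text{ not good}}\varphi(\nu_j)\le\sum_j\varphi(\widetilde\nu_j/100)\le\frac{\kappa_n(\rho)}{10}\sum_{i\in\mathbb Z}e^{-|i|/2}<\frac{\kappa_n(\rho)}2.$$

Hence there is a finite set $\mathcal J$ of good indices such that $\sum_{j\in\mathcal J}\varphi(\nu_j)\ge\kappa_n(\rho)/2$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(1,e)$, is positive on $[3/2,2]$, and satisfies $|\chi'|\le1/2$. For $\omega\in[0,1]^{\mathcal J}$, take $f_k$ to be

$$f_\omega(x)=x+\sum_{j\in\mathcal J}\omega_je^j\chi(e^{-j}x).$$

This function belongs to $\mathcal F$ and maps each $I_j$ onto itself.

*Step 2: Neighboring transformations are hard to distinguish.* Let $P_\omega$ be the law of $(\rho,\mathbf Z)$. Its density with respect to the product of the law of $\rho$ and Lebesgue measure is

$$p_\omega(\rho,\mathbf z)=\frac{f'_\omega(z_k)}{(2\pi\rho^2)^{d/2}\det(\boldsymbol\Sigma)^{1/2}}\exp\{-\mathbf z_\omega^\top\boldsymbol\Omega\,\mathbf z_\omega/(2\rho^2)\},$$

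where $\mathbf z_\omega$ is $\mathbf z$ with $z_k$ replaced by $f_\omega(z_k)$. Under $P_\omega$ we have $\mathbf Z_\omega=\rho\,\mathbf G$, and the score for $\omega_j$ is

$$\frac{\chi'(e^{-j}Z_k)}{f'_\omega(Z_k)}-\frac{e^j\chi(e^{-j}Z_k)}{\rho}\,(\boldsymbol\Omega\mathbf G)_k.$$

It vanishes unless $\rho G_k\in I_j$, in which case its absolute value is at most $1+G_k|(\boldsymbol\Omega\mathbf G)_k|$. Moreover, $\mathrm E\{(\boldsymbol\Omega\mathbf G)_k^2\mid G_k\}\le G_k^2+M$.

If $\rho\in I_i$ and $\rho G_k\in I_j$, then $e^{j-i-1}\le G_k\le e^{j-i+1}$. Uniformly in $\omega$, the Fisher information for $\omega_j$ is therefore at most

$$C\,\mathrm E\{(1+G_k^4)\mathbf 1(\rho G_k\in I_j)\}\le C\widetilde\nu_j\le C\nu_j.$$

Let $\delta_j=c_0\min\{1,(n\nu_j)^{-1/2}\}$ with $c_0\le1$. Suppose that $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega'_j=\delta_j$. Integrating the derivative of $\sqrt{p_\omega}$ along the segment between them and applying the Cauchy–Schwarz inequality, we get

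$$\int(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2\le C\delta_j^2\nu_j\le Cc_0^2/n.$$

For $c_0$ small enough, the total variation distance between $P_\omega^{\otimes n}$ and $P_{\omega'}^{\otimes n}$ is thus at most $1/2$.

*Step 3: Neighboring transformations call for different answers.* Keep the same pair and work under $P_\omega$. Let $V=\mathbf a^\top\mathbf G$ and $u=\delta_je^j\chi(e^{-j}Z_k)/\rho$. Consider the event

$$B=\big\{\rho\in I_j,\ \ 3e^j/2\le Z_k\le2e^j,\ \ V\text{ lies strictly between }0\text{ and }-a_ku,\ \ |(\boldsymbol\Omega\mathbf G)_k|\le K\big\}.$$

Under its first two conditions, $Z_k=\rho G_k$ and $c\delta_j\le u\le1$. Given $\rho$, they confine $G_k$ to a subinterval of $[0,2]$ of length at least $1/(2e)$.

The Cauchy–Schwarz inequality gives $|a_k|\le\sqrt M$. The pair $(G_k,V)$ is bivariate normal with unit variances and squared correlation at most $1-1/M$. On $[0,2]\times[-\sqrt M,\sqrt M]$, its density is therefore at least $c$, and $\mathrm E\{(\boldsymbol\Omega\mathbf G)_k^2\mid G_k,V\}\le C$. For a large enough constant $K$, it follows that $P_\omega(B)\ge c|a_k|\nu_j\delta_j$.

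For the same observation, the latent vector under $\omega'$ is $\rho(\mathbf G+u\mathbf e_k)$. On $B$, the correct answers under $\omega$ and $\omega'$ are thus different, and

$$p_{\omega'}/p_\omega=f'_{\omega'}(Z_k)\exp\{-u(\boldsymbol\Omega\mathbf G)_k-u^2\Omega_{kk}/2\}\ge e^{-K-M/2}/2.$$

For a fixed training sample, let $L_j(\omega)$ be the $P_\omega$-probability that $Z_{0k}\in I_j$ and that the rule errs. Whatever the training sample,

$$L_j(\omega)+L_j(\omega')\ge\int_B\min(p_\omega,p_{\omega'})\ge c|a_k|\nu_j\delta_j.$$

*Step 4: Summation.* Integrate the last inequality against the minimum of $P_\omega^{\otimes n}$ and $P_{\omega'}^{\otimes n}$, whose mass is at least $1/2$ by Step 2. This gives

$$\mathrm E_\omega L_j(\omega)+\mathrm E_{\omega'}L_j(\omega')\ge c|a_k|\varphi(\nu_j).$$

The error probability under $\omega$ is at least $\sum_{j\in\mathcal J}\mathrm E_\omega L_j(\omega)$. Averaging over $\omega\in\prod_{j\in\mathcal J}\{0,\delta_j\}$ and using Step 1 proves the claim. Because the bound holds for this average, it also covers randomized rules. □

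*Proof of Theorem 3.1.* We may assume that $\beta_k\ne0$. For (3.1), define $\mathbf a$ by $\mathbf a^\top\mathbf z=(z_{p+\ell}-\sum_{i\in[p]}\beta_iz_i)/\sigma$, so that $(\boldsymbol\Sigma\mathbf a)_k=0$, and take $\psi=\mathbf 1(Y_{0\ell}\le\widehat m)$. For (3.2), take $\mathbf a^\top\mathbf z=\sum_{i\in[p]}\beta_iz_i/\sqrt{1-\sigma^2}$ and $\psi=\mathbf 1(\widehat m\le\mu)$. In both cases Proposition 6.1 applies, and $|a_k|\ge|\beta_k|$. □

*Proof of Proposition 3.2.* The value of $\kappa_n(\rho)$ follows from (1.2). The risk of $\widetilde m$ does not depend on the transformations, so take them to be the identity. Write $x=X_{01}$, $y=Y_{0\ell}$ and $\delta=\min(1,L/\sqrt n)$. The event

$$B=\{\ln\rho_0\le-0.99L,\ \ 1\le x/\rho_0\le2,\ \ x/2<y\le e^\delta x/2\}$$

has probability at least $c\delta$. On $B$ we have $y>m=x/2$ and $0<x,y\le3\rho_0$. Moreover, for large $L$,

$$F(3\rho_0)-\tfrac12\le\tfrac12\big[0.01+L^{-1}\mathrm E\{\ln(3/|G_1|)\}_+\big]\le\tfrac1{24}.$$

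The density of $\ln|\rho G_1|$ is at most $1/L$, so we also have $F(y)-F(x/2)\le\delta/(2L)\le1/(2\sqrt n)$.

Condition on a new subject for which $B$ holds. The four quadrants at the origin have probability $1/3$ or $1/6$ under the law of $(X_1,Y_\ell)$. The four quadrants at $(x,y)$ thus have probability at least $1/12$ each. The covariance matrix of $(\mathbf 1(X_1\le x),\mathbf 1(Y_\ell\le y))$ therefore lies in a fixed compact set of positive definite matrices.

By the bivariate Berry–Esseen theorem, for large $n$ the inequalities

$$F^*_{n,1}(x)\ge F(x),\qquad F^*_{n,p+\ell}(y)\le F(y)-1/\sqrt n$$

hold together with probability at least $c$. They imply that $\widetilde f_{p+\ell}(y)<x/2\le\widetilde f_1(x)/2$, and hence that $m<y\le\widetilde m$. □

### 6.3. Proofs for Section 4

*Proof of Proposition 4.1.* By exchangeability, with probability at least $1-2/(n+1)$ there are two or more indices $j\in[n]$ with $R_j\le R_0$. Condition on radii with this property.

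We may write $\mathbf U_i=\gamma_i\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are independent standard normal vectors, independent of the radii, and $\gamma_i=\sqrt d/\|\boldsymbol\xi_i\|_{\ell_2}$. In this proof, put $\mathbf G_i=\mathbf A\boldsymbol\xi_i$. Since $d\ge p$, chi-square concentration gives $\max_i|\gamma_i-1|\le C_0\eta$ with probability at least $1-1/p$.

Let $\{a,b,b'\}=\{0,i,j\}$. By Sheppard's formula for normal orthant probabilities, $R_aG_{ak}$ lies between $R_bG_{bk}$ and $R_{b'}G_{b'k}$ with probability $\theta_a/\pi$, where

$$\cos\theta_a=R_a^2\big/\sqrt{(R_a^2+R_b^2)(R_a^2+R_{b'}^2)}. \tag{6.2}$$

The observed covariates are ordered like the variables $R_a\gamma_aG_{ak}$. When $\max_i|\gamma_i-1|\le C_0\eta$, inserting the factors $\gamma_a$ and $\gamma_b$ can change the order of $R_aG_{ak}$ and $R_bG_{bk}$ only if

$$|R_aG_{ak}-R_bG_{bk}|\le C_0\eta\,(R_a^2+R_b^2)^{1/2}(G_{ak}^2+G_{bk}^2)^{1/2}. \tag{6.3}$$

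By rotation invariance in the plane, (6.3) has probability at most $C\eta$.

Apply Lemma A.2 with $t=C\eta$ to the indicators of the Gaussian betweenness events and of the events (6.3). A union bound over $O(n^2)$ choices shows that, with probability at least $1-2/p$ in all,

$$|\widehat\theta_a-\theta_a|\le C\eta\quad\text{for all triples }\{0,i,j\}\text{ and all }a\in\{0,i,j\}. \tag{6.4}$$

The three angles add up to $\pi$, and by (6.2) their cotangents are proportional to $R_0^2$, $R_i^2$ and $R_j^2$. Consequently,

$$\frac{\sin(\theta_0-\theta_i)}{\sin\theta_j}=\frac{\cot\theta_i-\cot\theta_0}{\cot\theta_i+\cot\theta_0}=D_i.$$

If $R_j\le R_0$, then (6.2) gives $\sin^2\theta_j\ge1/2$, and such an index $j\ne i$ exists. For the index selected in (4.1), both $\sin\widehat\theta_j$ and $\sin\theta_j$ are therefore at least $1/2$ when $c_1$ is small enough. The claim follows from (6.4). □

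We turn to Theorem 4.2. Its conclusion is trivial unless $\eta$ is small, so assume that $\eta\le c_1$, $C_1\eta\le h/4$ and $p\ge64$. Define

$$\mathcal I=\{i:|D_i|\le h/4\},\qquad\mathcal I'=\{i:|D_i|\le2h\},$$

and let $N$ and $N'$ be their cardinalities. Set

$$\Delta=(\sqrt{N'}+\eta N')/N,$$

with $\Delta=\infty$ if $N=0$. The next proposition bounds the error in the transformations in terms of $\Delta$, and the one after it bounds $\Delta$.

**Proposition 6.2.** *Condition on $R_0,\ldots,R_n$ and suppose that $N\ge1$. For $k\in[d]$ and $|t|\le\sqrt d$, there are random variables $Q_k(t)$, determined by $t$, the radii and $\mathbf S_1,\ldots,\mathbf S_n$, such that*

$$\|Q_k(t)\|_{L^2}\le C\Delta\,e^{t^2/3}$$

*and such that, on $\mathcal E$, $|\widehat f_k\{f_k^{-1}(R_0t)\}-t|\le Q_k(t)$ for all $k$ and $t$.*

*Proof.* Let $w_i=(1-|D_i|/h)_+$. On $\mathcal E$, we have $\widehat w_i\ge1/2$ for $i\in\mathcal I$, and $\widehat w_i=w_i=0$ for $i\notin\mathcal I'$. For $i\in\mathcal I'$,

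$$r_i,\widehat r_i\in[1/1.05,\,1.05],\qquad|\widehat w_i-w_i|+|\widehat r_i-r_i|\le C\eta. \tag{6.5}$$

In particular, $|\widehat f_k|\le1.05\sqrt d$. If $|t|>d^{1/4}$, we may thus take $Q_k(t)=3\sqrt d$, because $\Delta\ge\eta\ge d^{-1/2}$. Assume from now on that $|t|\le d^{1/4}$.

The variables $\zeta_i=\mathbf 1(r_iS_{ik}<t)$ are independent, with means $u_i=\Phi_d(t/r_i)$. Put

$$a=1+\sum_i\widehat w_i\zeta_i,\qquad b=\sum_i\widehat w_i\Phi_d(t/\widehat r_i),$$

and define $a'$ and $b'$ in the same way with $1-\zeta_i$ and $\Phi_d(-t/\widehat r_i)$. The logits of $\widehat F_k\{f_k^{-1}(R_0t)\}$ and $\widehat H(t)$ are then $\ln(a/a')$ and $\ln(b/b')$.

By Lemma A.1(iii), the derivative of the logit of $\widehat H$ is at least $\widehat H'(x)/\widehat H(-|x|)\ge c$ wherever $0<\widehat H(x)<1$. Therefore

$$|\widehat f_k\{f_k^{-1}(R_0t)\}-t|\le C\{|\ln(a/b)|+|\ln(a'/b')|\}. \tag{6.6}$$

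By symmetry, it suffices to treat the first term. With extrema taken over $r\in[1/1.05,1.05]$, let

$$u=\min_r\Phi_d(t/r),\qquad v=\max_r\big\{\Phi_d(t/r)^{1/2}+|\partial_r\Phi_d(t/r)|\big\}.$$

If $t\ge0$, then $u\ge1/2$ and $v\le C$. If $t<0$, parts (i) and (ii) of Lemma A.1 give $u\ge ce^{-0.555t^2}$ and $v\le Ce^{-0.225t^2}$. In both cases,

$$u^{-1/2}\le v/u\le Ce^{t^2/3}. \tag{6.7}$$

By (6.5), the following inequalities hold on $\mathcal E$:

$$|a-1-b|\le\Xi\equiv\Big|\sum_{i\in\mathcal I'}w_i(\zeta_i-u_i)\Big|+C\eta\sum_{i\in\mathcal I'}(\zeta_i+v),$$

$$b\ge Nu/2,\qquad\min(a,1+b)\ge\underline a\equiv1+\tfrac12\min\Big(\sum_{i\in\mathcal I}\zeta_i,\,Nu\Big).$$

Using $|\ln(x/y)|\le|x-y|/\min(x,y)$ and $\ln(1+x)\le\sqrt x$, we obtain

$$|\ln(a/b)|\le|\ln\{a/(1+b)\}|+\ln(1+1/b)\le\Xi/\underline a+(Nu/2)^{-1/2}. \tag{6.8}$$

The right-hand side does not involve $\mathbf S_0$, and it remains to bound its $L^2$ norm.

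Let $\bar u=\sum_{i\in\mathcal I'}u_i$, so that $\bar u\le N'\min(v,v^2)$. Any sum of the variables $\zeta_i-u_i$ over $\mathcal I'$, with coefficients in $[0,1]$, has fourth moment at most $\bar u+3\bar u^2$. Hence

$$\|\Xi\|_{L^4}\le C(1+v\sqrt{N'}+v\eta N')=C(1+vN\Delta).$$

Chernoff's bound gives $\Pr(\sum_{i\in\mathcal I}\zeta_i\le Nu/2)\le e^{-Nu/8}$, so that $\|1/\underline a\|_{L^4}\le C/(1+Nu)$. By Hölder's inequality, the right-hand side of (6.8) has $L^2$ norm at most

$$C\{(Nu)^{-1/2}+\Delta v/u\}\le C\Delta e^{t^2/3},$$

where we used (6.7) and $N^{-1/2}\le\Delta$. The proposition follows from (6.6). □

**Proposition 6.3.** *One has $\mathrm E\min(1,\Delta)\le C\{\kappa_n(R)+\eta\}$.*

*Proof.* Divide each interval $[j,j+1)$ into 200 cells of equal length. Let $J$ be one of them, with $\nu(J)=\Pr(\ln R\in J)>0$, and put $\bar\nu_j=\sum_{|i-j|\le1}\nu_i(R)$.

Condition on $\ln R_0\in J$, and note that $D_i=\tanh(\ln r_i)$. The count $N$ is then at least the number of $i\in[n]$ with $\ln R_i\in J$, and $\mathrm E(N')\le n\bar\nu_j$. By Chebyshev's inequality,

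$$\Pr\{N<n\nu(J)/2\}\le\min[1,4/\{n\nu(J)\}]\le2/\sqrt{n\nu(J)}.$$

On the complementary event, $\Delta\le2(\sqrt{N'}+\eta N')/\{n\nu(J)\}$. Thus

$$\nu(J)\,\mathrm E\{\min(1,\Delta)\mid\ln R_0\in J\}\le\min\big\{\bar\nu_j,\,4\sqrt{\bar\nu_j/n}+2\eta\bar\nu_j\big\}\le4\varphi(\bar\nu_j)+2\eta\bar\nu_j.$$

Sum over all cells and apply (6.1). □

*Proof of Theorem 4.2.* Condition on $\widehat{\boldsymbol\beta}$ and on radii for which $N\ge1$. Let $\mathbf S_{0\mathbf X}$ consist of the first $p$ coordinates of $\mathbf S_0$, and set

$$T=(S_{0,p+\ell}-\boldsymbol\beta^\top\mathbf S_{0\mathbf X})/\sigma.$$

Then $Y_{0\ell}\le m$ if and only if $T\le0$. Since $\widehat f_{p+\ell}$ is nondecreasing and left-continuous, $Y_{0\ell}\le\widehat m$ if and only if

$$\widehat f_{p+\ell}(Y_{0\ell})-\sum_{k\in[p]}\widehat\beta_k\widehat f_k(X_{0k})\le0.$$

On $\mathcal E$, the left-hand side differs from $\sigma T$ by at most

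$$Q=Q_{p+\ell}(S_{0,p+\ell})+\sum_{k\in[p]}|\widehat\beta_k|Q_k(S_{0k})+|(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf S_{0\mathbf X}|.$$

Thus, on $\mathcal E$, the two indicators in (2.2) can differ only if $\sigma|T|\le Q$.

Given $\mathbf S_0$, Proposition 6.2 and Minkowski's inequality bound $\|Q\|_{L^2}$ by

$$\Lambda=C\Delta\Big\{e^{S_{0,p+\ell}^2/3}+\sum_{k\in[p]}|\widehat\beta_k|e^{S_{0k}^2/3}\Big\}+|(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf S_{0\mathbf X}|.$$

Markov's inequality then gives

$$\Pr(\sigma|T|\le Q\mid\mathbf S_0)\le\min\{1,\Lambda^2/(\sigma T)^2\}. \tag{6.9}$$

By Lemma A.1(i) and the bound on $\|\boldsymbol\Sigma_{\mathbf{XX}}\|_{\rm op}$,

$$\mathrm E(\Lambda)\le C\big\{\Delta(1+\|\widehat{\boldsymbol\beta}\|_{\ell_1})+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_{\ell_2}\big\}. \tag{6.10}$$

On $\{|T|>1\}$, the right-hand side of (6.9) is at most $\Lambda/\sigma$, so its expectation is controlled by (6.10).

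On $\{|T|\le1\}$, we replace $\Lambda$ by a bound that is independent of $T$. We have $T=\mathbf v^\top\mathbf U_0$ for a unit vector $\mathbf v$ orthogonal to the first $p$ rows of $\mathbf A$. Write

$$\mathbf U_0=T\mathbf v+(1-T^2/d)^{1/2}\,\mathbf U',$$

where $\mathbf U'$ is independent of $T$ and uniform on the sphere of radius $\sqrt d$ in $\mathbf v^\perp$. If $\mathbf S'$ consists of the first $p$ coordinates of $\mathbf A\mathbf U'$, then

$$\mathbf S_{0\mathbf X}=(1-T^2/d)^{1/2}\,\mathbf S',\qquad|S_{0,p+\ell}|\le|\boldsymbol\beta^\top\mathbf S'|+|T|.$$

Let $\Lambda'$ be $\Lambda$ with $\mathbf S'$ and $|\boldsymbol\beta^\top\mathbf S'|+1$ in place of $\mathbf S_{0\mathbf X}$ and $S_{0,p+\ell}$. Then $\Lambda\le\Lambda'$ on $\{|T|\le1\}$.

Each of $S'_k$ and $\boldsymbol\beta^\top\mathbf S'$ is distributed as a variable with law $\Phi_{d-1}$ multiplied by a factor of at most $\sqrt{64/63}$. By Lemma A.1(i), $\Lambda'$ therefore also satisfies (6.10). As $T$ has a bounded density,

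$$\mathrm E\big[\min\{1,\Lambda'^2/(\sigma T)^2\}\mid\mathbf U'\big]\le C\int_{\mathbb R}\min\{1,\Lambda'^2/(\sigma t)^2\}\,\mathrm dt=4C\Lambda'/\sigma.$$

The conditional probability that $\mathcal E$ holds and the two indicators differ is thus bounded by the right-hand side of (6.10), with a larger constant. Since a probability is at most one, $\Delta$ can be replaced by $\min(1,\Delta)$, and this also covers the case $N=0$.

Take expectations and apply Proposition 6.3. Finally, Proposition 4.1 gives $1-\Pr(\mathcal E)\le2/p+2/n\le2\eta+2\kappa_n(R)$. □

*Proof of Proposition 4.3.* Let $z=\Phi^{-1}(\alpha)$. In the preceding proof, add $|z|\,|\widehat\sigma-\sigma|$ to $Q$, $\Lambda$ and $\Lambda'$, and replace $T$ by $T-z$ in (6.9). Split according to whether $|T-z|\le1$, and use $|\boldsymbol\beta^\top\mathbf S'|+1+|z|$ in $\Lambda'$. This gives the asserted bound for

$$\Pr\{\mathbf 1(Y_{0\ell}\le\widehat m_\alpha)\ne\mathbf 1(T\le z)\}.$$

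Now write the latent vector of the new subject as $\rho_0\mathbf A\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal. Then $T=\gamma T^*$, where $\gamma=\sqrt d/\|\boldsymbol\xi\|_{\ell_2}$ and $T^*=\mathbf v^\top\boldsymbol\xi$. Because $|\gamma-1|\le C\eta$ with probability at least $1-1/p$, the indicators of $T\le z$ and $T^*\le z$ differ with probability at most $C\eta$.

The variable $T^*$ is standard normal and independent of $(\mathbf X_0,\mathcal D,\widehat{\boldsymbol\beta},\widehat\sigma)$. Hence $\mathbf 1(T^*\le z)$ has conditional mean $\alpha$, and Jensen's inequality completes the proof. □

### 6.4. Proof of Theorem 5.1

*Upper bound.* Let $\widehat{\boldsymbol\Sigma}=\sin(\pi\widehat{\mathbf T}/2)$, where $\widehat{\mathbf T}$ is the Kendall's tau matrix of the first half of the sample. The population version of this identity holds for every generator [10]. By Hoeffding's inequality for U-statistics, there is an absolute constant $C_2$ such that, with probability at least $1-1/p$,

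$$\|\widehat{\boldsymbol\Sigma}_{\mathbf{XX}}-\boldsymbol\Sigma_{\mathbf{XX}}\|_{\ell_\infty}\le t_n,\qquad\|\widehat{\boldsymbol\Sigma}_{\mathbf XY_\ell}-\boldsymbol\Sigma_{\mathbf XY_\ell}\|_{\ell_\infty}\le t_n, \tag{6.11}$$

where $t_n=C_2\sqrt{\ln(p)/n}$.

Put $\lambda=(M+1)t_n$, and let $\widehat{\boldsymbol\beta}$ minimize $\|\mathbf b\|_{\ell_1}$ subject to

$$\|\widehat{\boldsymbol\Sigma}_{\mathbf{XX}}\mathbf b-\widehat{\boldsymbol\Sigma}_{\mathbf XY_\ell}\|_{\ell_\infty}\le\lambda,\qquad\|\mathbf b\|_{\ell_1}\le M.$$

If these constraints cannot be met, set $\widehat{\boldsymbol\beta}=\mathbf 0$.

Under (6.11), $\boldsymbol\beta$ is feasible, so $\|\widehat{\boldsymbol\beta}\|_{\ell_1}\le\|\boldsymbol\beta\|_{\ell_1}$. The error $\boldsymbol\delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta$ then satisfies

$$\|\boldsymbol\delta\|_{\ell_1}\le2\min(M,\sqrt s\,\|\boldsymbol\delta\|_{\ell_2}),\qquad\|\boldsymbol\Sigma_{\mathbf{XX}}\boldsymbol\delta\|_{\ell_\infty}\le2\lambda+2Mt_n\le4\lambda.$$

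It follows that $\|\boldsymbol\delta\|_{\ell_2}^2\le4M\lambda\|\boldsymbol\delta\|_{\ell_1}$, and hence that $\|\boldsymbol\delta\|_{\ell_2}\le C\min(\lambda\sqrt s,\sqrt\lambda)$. When (6.11) fails, $\|\boldsymbol\delta\|_{\ell_2}\le2M$. Therefore

$$\mathrm E\|\boldsymbol\delta\|_{\ell_2}\le C\sqrt{s_*\ln(p)/n}.$$

Apply Theorem 4.2 to the second half of the sample. Halving the sample changes $\kappa_n$ by a bounded factor. Also, $p\ge n$ gives $\eta\le\sqrt{2\ln(p)/n}$, and $s_*\ge1$. This proves the upper bound with $\kappa_n(R)$, and Lemma A.3 gives the bound with $\kappa_n(\rho)$.

*Lower bound.* Take $\boldsymbol\Sigma_{\mathbf{XX}}=\mathbf I$. Let the coordinates of $\mathbf G$ that correspond to the other responses be independent of each other and of the remaining coordinates.

If $\boldsymbol\beta=\mathbf e_1/2$, then $(\boldsymbol\Sigma^{-1})_{11}=4/3$, and Theorem 3.1 gives the lower bound $c\,\kappa_n(\rho)$. It remains to obtain $c\sqrt{s_*\ln(p)/n}$. This quantity is at most $c$, and $\kappa_n(\rho)\ge p^{-1/2}$, so we may assume that $p$ is large.

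Let all transformations be the identity and put $s_0=\lfloor s_*\rfloor$, so that $1\le s_0\le\sqrt p$. By Lemma 4.10 of [11], there is a set $\mathcal V\subset\{0,1\}^p$ of vectors with exactly $s_0$ ones, at mutual Hamming distance at least $s_0/2$, such that $\ln\mathrm{card}(\mathcal V)\ge cs_0\ln p$.

Consider the coefficient vectors $\boldsymbol\beta=\sqrt{c_2\ln(p)/n}\;\mathbf x$ with $\mathbf x\in\mathcal V$ and $c_2\le1/2$. They have $\ell_1$ norm at most $\sqrt{c_2}$ and share one value of $\sigma^2\ge1/2$, so they define elements of $\Theta(s,M)$. With the mixing variables revealed, the Kullback–Leibler divergence between two of the resulting sample laws is

$$n\|\boldsymbol\beta-\boldsymbol\beta'\|_{\ell_2}^2/(2\sigma^2)\le2c_2s_0\ln p.$$

For small $c_2$, Fano's inequality shows that every test among these laws has average error probability at least $1/2$.

For a fixed training sample, the risk of a forecast $y(\mathbf X_0)$ under $\boldsymbol\beta$ is

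$$\mathrm E\Big|\Phi\Big\{\frac{y(\mathbf X_0)-\boldsymbol\beta^\top\mathbf X_0}{\sigma\rho_0}\Big\}-\frac12\Big|\ge c\,\mathrm E\min\{1,|y(\mathbf X_0)-\boldsymbol\beta^\top\mathbf X_0|/\rho_0\}.$$

The law of $(\mathbf X_0,\rho_0)$ does not depend on $\boldsymbol\beta$, and $\mathbf X_0/\rho_0$ is standard normal. By the triangle inequality, the risks under two distinct candidates $\boldsymbol\beta$ and $\boldsymbol\beta'$ add up to at least

$$c\,\|\boldsymbol\beta-\boldsymbol\beta'\|_{\ell_2}\ge c\sqrt{s_*\ln(p)/n}.$$

Now apply Fano's bound to the test that selects the candidate under which the forecast has the smallest risk. Whenever this test errs, the risk under the true candidate is at least half of the last quantity. This completes the proof. □

## 7. Discussion

In the elliptical copula regression model, the generator can be ignored when the coefficients are estimated, but it affects how well one can predict. Under the conditions of Theorem 5.1, its effect on the minimax rate is described exactly by $\kappa_n(\rho)$, and knowing the generator does not improve that rate.

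Three questions are left open. First, the lower bound holds in every dimension, whereas the upper bound contains the term $\sqrt{\ln(np)/p}$. We do not know whether $\kappa_n$ is attainable for every generator when $p$ is fixed. Second, the lower bound is proved for normal scale mixtures only. Its proof uses the smoothness of the normal density and does not cover singular radial laws. Third, the dependence on the noise level and on $\|\boldsymbol\beta\|_{\ell_1}$ has not been optimized. The same is true of the bandwidth $h$, which was chosen to shorten the proofs, and no claim is made about finite-sample performance.

## Appendix A: Auxiliary lemmas

**Lemma A.1.** *For $d\ge3$, the density $\phi_d$ of $\Phi_d$ satisfies, with absolute constants,*

*(i) $\phi_d(t)\le Ce^{-t^2/2}$ for all $t$;*

*(ii) $\phi_d(t)\ge ce^{-t^2/2}$ if $d\ge64$ and $|t|\le2d^{1/4}$;*

*(iii) $\phi_d(t)\ge c\,\Phi_d(-|t|)$ for all $t$.*

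*Proof.* For $|t|<\sqrt d$, we have $\phi_d(t)=\phi_d(0)(1-t^2/d)^{(d-3)/2}$, and $\phi_d(0)\to(2\pi)^{-1/2}$. Part (i) follows from $\ln(1-x)\le-x$ and $t^2\le d$. Part (ii) follows from $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$.

For (iii), note that $\phi_d$ is log-concave, and hence so is $\Phi_d$. Thus $\phi_d/\Phi_d$ is nonincreasing, and it is at least $2\phi_d(0)$ on $(-\sqrt d,0]$. The claim follows by symmetry. □

**Lemma A.2.** *Let $\mathbf V_1,\ldots,\mathbf V_p$ be jointly normal vectors, each standard normal in $\mathbb R^3$, whose joint covariance matrix has operator norm at most $M$. For every measurable $\psi:\mathbb R^3\to[0,1]$ and every $t>0$,*

$$\Pr\Big\{\Big|\frac1p\sum_{k\in[p]}\psi(\mathbf V_k)-\mathrm E\psi(\mathbf V_1)\Big|>t\Big\}\le2e^{-2pt^2/M}.$$

*Proof.* Under this covariance assumption, Theorem 1(i) of Chen et al. [3] states that

$$\mathrm E\prod_kh_k(\mathbf V_k)\le\prod_k\{\mathrm E\,h_k(\mathbf V_k)^M\}^{1/M}$$

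for all nonnegative measurable functions $h_k$. Take $h_k=\exp[\lambda\{\psi-\mathrm E\psi(\mathbf V_1)\}]$. By Hoeffding's lemma, the right-hand side is at most $\exp(pM\lambda^2/8)$. Chernoff's method then gives the result. □

In the proof of Proposition 4.1, this lemma is applied to $\mathbf V_k=(G_{0k},G_{ik},G_{jk})$, whose joint covariance matrix is $\boldsymbol\Sigma_{\mathbf{XX}}\otimes\mathbf I_3$.

**Lemma A.3.** *For a normal scale mixture in dimension $d\ge3$, one has $\kappa_n(R)\le C\kappa_n(\rho)$, where $C$ is absolute.*

*Proof.* We have $R=\rho\,\Gamma$, where $\Gamma$ is independent of $\rho$ and $d\,\Gamma^2$ is chi-square with $d$ degrees of freedom. Since $\mathrm E(\Gamma^2)=1$ and $\mathrm E(\Gamma^{-2})\le3$, Markov's inequality gives $\nu_i(\Gamma)\le Ce^{-2|i|}$. Moreover,

$$\nu_j(R)\le\sum_i\nu_i(\Gamma)\{\nu_{j-i}(\rho)+\nu_{j-i-1}(\rho)\}.$$

By (6.1), $\kappa_n(R)\le2\kappa_n(\rho)\sum_i\sqrt{\nu_i(\Gamma)}\le C\kappa_n(\rho)$. □
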